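# Gluing of truncated codifferentials and the price of global continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated codifferential has few vertices, but it is continuous only near the point at which it is built. We ask how many vertices are needed for continuity on the whole domain. Suppose that a locally Lipschitz function on an open subset of $\mathbb R^n$ has, near each point, a continuous codifferential formed by polytopes with at most $k$ and $l$ vertices. If these local codifferentials induce the same quasidifferential, or if the function is Clarke regular, there is a globally continuous codifferential with the same bounds (uniformity of its remainder is not asserted). In general $(n+1)k$ and $(n+1)l$ vertices suffice. A factor of order $n$ cannot be avoided: for $n\ge13$ there are piecewise smooth functions with local bounds $6k$ and $7l$ which globally require $nk/6$ and $nl/6$ vertices. The obstruction is a Chern class.

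**Key words:** codifferential, truncated codifferential, quasidifferential, continuous selection, cluster analysis.

## 1. Introduction

Let points $a_1,\dots,a_m\in\mathbb R^d$ be given. The quality of a collection $x=(x_1,\dots,x_p)$ of cluster centres is measured by

$$f(x)=\sum_{i=1}^m\min_{j=1,\dots,p}\|x_j-a_i\|. \tag{1}$$

The calculus of Demyanov and Rubinov (1995) supplies this function with a Hausdorff continuous codifferential, whose construction involves all $p^m$ assignments of points to centres. Demyanov et al. (2002) therefore introduced *truncated codifferentials*. For their model class

$$f(x)=\max_{i\in I}\varphi_i(x)+\min_{j\in J}\psi_j(x), \tag{2}$$

with finitely many smooth $\varphi_i$ and $\psi_j$, truncation keeps only the indices which are almost active near the current point. The resulting polytopes are small, but each mapping is continuous only locally. Accordingly, their descent method works with a family of local codifferential mappings in place of a single global one.

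This raises a question about the function itself. *If $f$ has a small continuous codifferential near every point, does it have a small codifferential which is continuous everywhere?* Averaging with a partition of unity produces Minkowski sums, and in $\mathbb R^n$ it turns a bound of $k$ vertices into $k^{n+1}$.

The answer depends on condition (16) of Demyanov et al. (2002), which asks that all the local mappings yield the same quasidifferential. If this means equality of pairs of sets, then no additional vertex is needed (Theorem 3.2). If it means only that the pairs represent the same directional derivative, then it is no restriction, and the price is of order $n$. More exactly, let $V(n,K)$ be the least bound on the numbers of vertices which can always be achieved globally when $K$ is a local bound for both polytopes. Theorems 4.1 and 5.1 give

$$\frac{nK}{66}\le V(n,K)\le (n+1)K\qquad(n\ge13,\ K\ge7). \tag{3}$$

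The closest earlier result is due to Kuntz (1991), who characterized continuous codifferentiability by the existence of an upper semicontinuous quasidifferential. That characterization does not control the number of vertices. Theorem 3.1 below gives an exact criterion for a prescribed number of vertices. Minimal pairs of convex sets (Pallaschke and Urbański, 2002) and small decompositions of piecewise linear functions (Brandenburg et al., 2024) concern a single pair, with no dependence on a point. Codifferential methods were developed further by Bagirov and Ugon (2011) and Dolgopolik (2018, 2020). We know of no earlier comparison of the local and global numbers of vertices.

Notation is fixed in Section 2. Section 3 treats gluing without new vertices. The upper and lower bounds in (3) are proved in Sections 4 and 5. In Section 6 we return to the function (1), and Section 7 contains conclusions.

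## 2. Codifferentials and their top faces

Let $f$ be locally Lipschitz on an open set $X\subset\mathbb R^n$. Points of $\mathbb R^{n+1}$ are written $[a,v]$, and $\mathbb R^n$ is identified with the hyperplane $a=0$. Put $H=\{a\le0\}$ and $H_-=\{a<0\}$. The number $-a$ is called the *depth* of $[a,v]$. For compact convex sets $A\subset\mathbb R^n$ and $P\subset\mathbb R^{n+1}$ let

$$\sigma_A(g)=\max_{v\in A}(v,g),\qquad h_P(\Delta)=\max_{[a,v]\in P}\,[a+(v,\Delta)].$$

The set of extreme points of $A$ is denoted by $\operatorname{ext}A$.

It is convenient to write a codifferential $[\underline df(x),\overline df(x)]$ as a pair $(P,Q)$, where $P=\underline df(x)$ is the hypodifferential and $Q=-\overline df(x)$ is the reflected hyperdifferential. Its defining property is then

$$f(x+\Delta)=f(x)+h_P(\Delta)-h_Q(\Delta)+o(x,\Delta), \tag{4}$$

where $o(x,\Delta)/\|\Delta\|\to0$ as $\Delta\to0$. After a common shift along the $a$-axis, the maximum of $a$ is zero on both sets. This normalization preserves continuity and the numbers of vertices, and we always make it.

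The sets $A=P\cap\mathbb R^n$ and $C=Q\cap\mathbb R^n$ are called the *top faces*. They satisfy

$$f'(x,g)=\sigma_A(g)-\sigma_C(g), \tag{5}$$

so $[A,-C]$ is a quasidifferential (Demyanov and Rubinov, 1995). Conversely, any polytopes $P,Q\subset H$ whose top faces satisfy (5) form a codifferential. Indeed, $h_P=\sigma_A$ and $h_Q=\sigma_C$ near zero, and the directional derivative of a locally Lipschitz function approximates its increment to within $o(\|\Delta\|)$.

Continuity of set-valued mappings is understood in the Hausdorff metric. The top faces of a continuous codifferential are upper semicontinuous (u.s.c.), since they are locally bounded and have closed graphs.

A codifferential mapping has *type $(k,l)$* if $P(x)$ and $Q(x)$ are polytopes with at most $k$ and $l$ vertices, respectively, for all $x$. The function $f$ has *local type $(k,l)$* if $X$ is covered by open sets on each of which $f$ has a continuous codifferential of type $(k,l)$. These local codifferentials are *compatible* if any two of them have the same top faces on their common domain.

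## 3. Gluing without new vertices

In this section, up to the end of the proof of Theorem 3.1, $X$ may be any locally compact subset of a Euclidean space. Let $A$ be an u.s.c. mapping on $X$ whose values are nonempty polytopes in $\mathbb R^n$.

A *$k$-lifting* of $A$ is a continuous mapping $P$ whose values are polytopes in $H$ with at most $k$ vertices, such that $P(x)\cap\mathbb R^n=A(x)$.

An integer-valued function $\beta$ on $X$ is a *budget* for $A$ if $\beta(x)\ge|\operatorname{ext}A(x)|$ and

$$\limsup_{j\to\infty}\beta(x_j)+|\operatorname{ext}A(x)\setminus A'|\le\beta(x)
\quad\text{whenever } x_j\to x,\ A(x_j)\to A'. \tag{6}$$

The second term counts the vertices which a lifting must keep below the top face at the points $x_j$.

We use the following special case of Theorem 1.2 of Michael (1956).

*Let $X$ be a finite-dimensional metric space and $Y$ a complete metric space. Let $\Phi$ be a lower semicontinuous mapping from $X$ to nonempty, closed, contractible subsets of $Y$. Suppose that for every $y\in\bigcup_x\Phi(x)$ and every neighbourhood $U$ of $y$ there is a neighbourhood $W$ of $y$ such that each nonempty set $\Phi(x)\cap W$ can be contracted to a point within $\Phi(x)\cap U$. Then $\Phi$ has a continuous selection.*

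THEOREM 3.1. *The following statements are equivalent:*

(a) *$A$ has a $k$-lifting in a neighbourhood of each point of $X$;*

(b) *$A$ has a budget $\beta\le k$;*

(c) *$A$ has a $k$-lifting on $X$.*

*Proof.* Clearly (c) implies (a).

Assume (a), and let $P$ be a $k$-lifting on an open subset of $X$. Put $\beta_P(x)=k-|\operatorname{ext}P(x)\cap H_-|$. The vertices of $A(x)$ are vertices of $P(x)$, so $\beta_P(x)\ge|\operatorname{ext}A(x)|$.

To verify (6), pass to a subsequence on which $\beta_P(x_j)$ equals its upper limit $k-s$ and the $s$ vertices of $P(x_j)$ in $H_-$ converge to points $z_1,\dots,z_s$. Then $P(x)=\operatorname{co}(A'\cup\{z_1,\dots,z_s\})$. Hence the $z_i$ include all vertices of $P(x)$ in $H_-$ and all vertices of $A(x)$ outside $A'$. This is (6).

Now let $\beta(x)$ be the minimum of $\beta_P(x)$ over all $k$-liftings defined near $x$. A lifting which attains this minimum is also defined at all nearby points, so $\beta$ satisfies (6). Thus (b) holds.

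Assume (b). We deduce (c) in four steps. Besides the polytope, we keep track of its generating points in $H_-$, counted with multiplicity.

*Step 1. The selection problem.* Let $Y$ consist of the triples $(x,P,\nu)$ in which $x\in X$, the set $P\subset H$ is compact and convex with $P\cap\mathbb R^n=A(x)$, and $\nu$ is a finite nonnegative Borel measure on $H$. Measures carry the weak topology.

Without the condition on the top face, the triples with $P\ne\emptyset$ form a completely metrizable space. That condition says that

$$\inf_{j\ge1}\max_{[a,v]\in P}[ja+(v,g)]=\sigma_{A(x)}(g)\qquad\forall g\in\mathbb Q^n.$$

Both sides are u.s.c. functions of the triple. The set where two u.s.c. functions $\phi,\psi$ differ is the union, over rational $r$, of the sets $\{\phi<r\le\psi\}$ and $\{\psi<r\le\phi\}$, so it is an $F_\sigma$. Therefore $Y$ is a $G_\delta$, and hence is completely metrizable.

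Put $s(x)=k-\beta(x)$ and $L(x)=H_-\cup A(x)$. The set $L(x)$ is convex. For a list $F=(z_1,\dots,z_{s(x)})\in L(x)^{s(x)}$ with $z_i=[a_i,v_i]$, define

$$\pi_x(F)=\Big(x,\ \operatorname{co}(A(x)\cup F),\ \sum_i|a_i|\,\delta_{z_i}\Big)\in Y,
\qquad \Phi(x)=\pi_x\big(L(x)^{s(x)}\big).$$

The map $\pi_x$ is continuous. Two lists have the same image exactly when they have the same entries in $H_-$, counted with multiplicity. We call such lists *equivalent*.

Suppose that $\pi_x(F_j)$ converges in $Y$. The lists $F_j$ are bounded, so a subsequence converges to a list $F$ in $H$. Its entries of depth zero lie in the top face of the limit polytope, which is $A(x)$. Thus $F\in L(x)^{s(x)}$. This compactness property has two consequences:

- $\Phi(x)$ is closed in $Y$;
- if $\Lambda$ is closed in $L(x)^{s(x)}$, then any contraction of $\Lambda$ which preserves equivalence induces a continuous contraction of $\pi_x(\Lambda)$.

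Moving all entries linearly to a fixed point of $A(x)$ preserves equivalence. Hence $\Phi(x)$ is contractible.

*Step 2. Lower semicontinuity.* Fix $y_0=\pi_{x_0}(F_0)$. Put $A_0=A(x_0)$, and let $q_1,\dots,q_r$ be the entries of $F_0$ in $H_-$. Let $x_j\to x_0$. It suffices to approximate $y_0$ by points of $\Phi(x_j)$ along a subsequence, so we may assume that $A(x_j)\to A'\subset A_0$.

Let $p_1,\dots,p_t$ be the vertices of $A_0$ outside $A'$. By (6), $s(x_j)\ge r+t$ for large $j$. Form $F_j$ from the points $q_i$, the points $p_i-[1/j,0]$, and as many points of $A(x_j)$ as are needed to fill the list. Then $\pi_{x_j}(F_j)\to y_0$.

*Step 3. Neighbourhoods of $y_0$.* Call $(x,F)$ *$\eta$-close* if $\|x-x_0\|\le\eta$ and, after a reordering of $F$,

- $\|z_i-q_i\|\le\eta$ for $i\le r$;
- the set $A(x)\cup\{z_i:i>r\}$ lies in the closed $\eta$-neighbourhood of $A_0$ and has a point within $\eta$ of each vertex of $A_0$.

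We claim that $\pi_{x_j}(F_j)\to y_0$ if and only if, for each $\eta>0$, the pairs $(x_j,F_j)$ are eventually $\eta$-close.

Sufficiency is immediate, because the lists have at most $k$ entries. For necessity, take from any subsequence a further one on which $s(x_j)$ is constant, $F_j\to F$ and $A(x_j)\to A'\subset A_0$. Convergence of the measures shows that the entries of $F$ in $H_-$ are $q_1,\dots,q_r$. Convergence of the polytopes shows that the other entries lie in $A_0$, and that every vertex of $A_0$ is one of them or lies in $A'$. The claim follows.

*Step 4. Local contractibility.* Let $U$ be a neighbourhood of $y_0$. By Step 3, choose $\eta>0$ so that all $2\eta$-close pairs have images in $U$. We also require that $4\eta$ be less than the depth of each $q_i$, less than the distance between any two distinct points $q_i$, and less than the distance between any two vertices of $A_0$. Again by Step 3, choose a neighbourhood $W$ of $y_0$ such that all pairs with images in $W$ are $\eta$-close.

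Fix $x$ with $\Phi(x)\cap W\ne\emptyset$. Now let $p_1,\dots,p_t$ be the vertices of $A_0$ at distance greater than $2\eta$ from $A(x)$. Let $\Lambda$ be the set of lists in $L(x)^{s(x)}$ such that

$$\|z_i-q_i\|\le\eta\ \ (i\le r),\qquad \|z_{r+i}-p_i\|\le\eta\ \ (i\le t),\qquad \operatorname{dist}(z_i,A_0)\le\eta\ \ (i>r+t).$$

It is convex and closed in $L(x)^{s(x)}$, and $\Phi(x)\cap W\subset\pi_x(\Lambda)\subset U$. We contract $\Lambda$ in two stages.

Put $\tilde p_i=p_i-[\eta,0]$. Take continuous functions $\chi_i$ with values in $[0,1]$, equal to $1$ within distance $\eta$ of $p_i$ and to $0$ at distance at least $2\eta$. Their supports are disjoint and miss $A(x)$. In the first stage, apply the map

$$z\mapsto z+\lambda\sum_{i=1}^t\chi_i(z)(\tilde p_i-z),\qquad 0\le\lambda\le1,$$

to every entry after the first $r$. The list stays in $\Lambda$, and at the end $z_{r+i}=\tilde p_i$ for $i\le t$. In the second stage, move the list linearly to

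$$(q_1,\dots,q_r,\tilde p_1,\dots,\tilde p_t,c,\dots,c),$$

where $c\in A(x)$ is fixed.

Both stages preserve equivalence. The first $r$ entries are exactly those of depth greater than $\eta$, and the position of each determines its target $q_i$. On the other entries the first stage acts by a single map which fixes $A(x)$. The second stage keeps one copy of each $\tilde p_i$ and acts on the rest of these entries by a single map which sends $A(x)$ into itself. Hence $\pi_x(\Lambda)$ is contractible.

By Michael's theorem, $\Phi$ has a continuous selection. Its second component has top face $A(x)$ and at most $|\operatorname{ext}A(x)|+s(x)\le k$ vertices. □

THEOREM 3.2. *Let $f$ be locally Lipschitz and of local type $(k,l)$ on an open set $X\subset\mathbb R^n$.*

(a) *If the local codifferentials are compatible, then $f$ has a continuous codifferential of type $(k,l)$ on $X$, with the same top faces.*

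(b) *If $f$ is Clarke regular, in particular if it is convex, then $f$ has a continuous codifferential of type $(k,1)$ on $X$. Compatibility is not required.*

*Proof.* For (a), apply Theorem 3.1 to each of the two top faces.

For (b), let $\partial f$ be the Clarke subdifferential, which is u.s.c. Let $A$ and $C$ be the top faces of one of the local codifferentials. Regularity and (5) give $A=\partial f+C$. Hence $\partial f(x)$ is a polytope. Each vertex of $A(x)$ is uniquely a sum of a point of $\partial f(x)$ and a point of $C(x)$, and every vertex of $\partial f(x)$ occurs as such a first summand.

Suppose that $x_j\to x$ and $\partial f(x_j)\to S$. Any subsequence has a further one with $C(x_j)\to C'$, and then $A(x_j)\to S+C'$. Here $S\subset\partial f(x)$ and $C'\subset C(x)$. A vertex of $A(x)$ whose first summand is outside $S$ is therefore outside $S+C'$.

It follows that a budget for $A$ is also a budget for $\partial f$. By Theorem 3.1, $\partial f$ has $k$-liftings locally, and hence a $k$-lifting $P$ on $X$. The pair $(P,\{0\})$ is the required codifferential. □

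REMARK 3.1. The budget can exceed the size of every top face. All subdifferentials of $f(x)=\max\{|x_1|,x_2^2\}$ have at most two vertices. Along the points $(t^2,t)$, as $t\to0$, they tend to the segment $[0,e_1]$, which misses the vertex $-e_1$ of $\partial f(0)$. Thus (6) gives $\beta(0)\ge3$.

REMARK 3.2. Theorem 3.2 does not assert that the remainder in (4) is uniform in $x$. For truncations of a fixed representation (2) there is an explicit construction which has this property locally. Fix $\epsilon>0$ and put

$$d_i=\max_{j\in I}\varphi_j-\varphi_i,\qquad z_i=[-d_i,\varphi_i'],\qquad \theta_i=\min\{1,\max\{0,2-2d_i/\epsilon\}\}.$$

Let $c$ be the average of the $z_i$ with weights proportional to $\max\{0,\epsilon/2-d_i\}$. The polytope $P=\operatorname{co}\{c+\theta_i(z_i-c):i\in I\}$ is continuous, and only indices with $d_i<\epsilon$ are needed to generate it. It lies between $\operatorname{co}\{z_i:d_i\le\epsilon/2\}$ and the complete hypodifferential. So $h_P$ agrees with the complete model for $\|\Delta\|\le\epsilon/(4L)$, where $L$ bounds the gradients. The minimum in (2) is treated in the same way.

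## 4. Gluing of arbitrary local codifferentials

Without compatibility we use convex hulls of unions. The underlying fact, that this operation preserves equivalence of pairs, is known in the theory of pairs of convex sets (see Pallaschke and Urbański, 2002).

THEOREM 4.1. *Let $f$ be locally Lipschitz and of local type $(k,l)$ on an open set $X\subset\mathbb R^n$. Then $f$ has a continuous codifferential of type $((n+1)k,(n+1)l)$ on $X$. If the remainders of the local codifferentials are $o(\|\Delta\|)$ locally uniformly in $x$, then so is the new remainder.*

*Proof.* Since $\dim X\le n$, we may assume that the local codifferentials $(P_\alpha,Q_\alpha)$ are defined on a locally finite open cover $\{U_\alpha\}$ in which no point belongs to more than $n+1$ sets. Take a partition of unity $\{\phi_\alpha\}$ with supports in $U_\alpha$, and put

$$t_\alpha=\frac{\phi_\alpha}{\max_\gamma\phi_\gamma},\qquad \lambda_\alpha=\min\{1,2-2t_\alpha\},\qquad \theta_\alpha=\min\{1,2t_\alpha\}.$$

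Let $\tilde P_\alpha=P_\alpha-[\lambda_\alpha,0]$. Let $c$ be the average of the points of least norm in the sets $\tilde P_\alpha$, with weights proportional to $\max\{0,t_\alpha-1/2\}$. It is continuous on $X$. Define

$$P=\operatorname{co}\bigcup_{t_\alpha>0}\big((1-\theta_\alpha)c+\theta_\alpha\tilde P_\alpha\big). \tag{7}$$

This polytope has at most $(n+1)k$ vertices. It contains $c$, because $\theta_\alpha=1$ whenever $t_\alpha>1/2$. Each set in (7), extended as $\{c\}$ where $t_\alpha=0$, is continuous on $X$. Hence $P$ is continuous. Define $Q$ from the $Q_\alpha$ in the same way.

Near a given point, let $L>0$ bound the $v$-components of all the polytopes involved. For $\|\Delta\|\le1/(2L)$, $0<t_\alpha\le1/2$ and $t_\gamma=1$ we have

$$h_{\tilde P_\alpha}(\Delta)\le L\|\Delta\|-1\le-L\|\Delta\|\le h_{\tilde P_\gamma}(\Delta).$$

Consequently, for these $\Delta$,

$$h_P=\max_{t_\alpha>1/2}(h_{P_\alpha}-\lambda_\alpha),\qquad h_Q=\max_{t_\alpha>1/2}(h_{Q_\alpha}-\lambda_\alpha).$$

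So $h_P-h_Q$ lies between the least and the greatest of the numbers $h_{P_\alpha}-h_{Q_\alpha}$ with $t_\alpha>1/2$. In absolute value, the new remainder is at most the greatest of the corresponding local remainders. □

## 5. A factor of order $n$ is necessary

The obstruction comes from the following fact. Its proof follows the characteristic class argument for Borsuk–Ulam theorems with a circle action (cf. Fadell et al., 1982). Let $E_b\subset\mathbb C^{N+1}$ be the complex line represented by $b\in\mathbb{CP}^N$, and write $\langle y,\xi\rangle=\sum_j y_j\bar\xi_j$.

PROPOSITION 5.1. *Let $T(b)\subset E_b$ be a continuous family of convex polygons on $\mathbb{CP}^N$, each with nonempty interior in $E_b$ and at most $r$ vertices. Then $r\ge N+2$.*

*Proof.* For a unit vector $\xi\in E_b$, let $T_\xi=\{\langle v,\xi\rangle:v\in T(b)\}\subset\mathbb C$. Denote the lengths of its sides by $\ell_s$ and their outer unit normals by $n_s\in\mathbb C$. The function $\sigma(\theta)=\sigma_{T_\xi}(e^{i\theta})$ satisfies $\sigma+\sigma''=\sum_s\ell_s\delta_{\arg n_s}$ in the sense of distributions. Hence

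$$c_j(\xi):=\sum_s\ell_sn_s^j=(1-j^2)\int_0^{2\pi}\sigma(\theta)e^{ij\theta}\,d\theta.$$

Thus each $c_j$ is continuous, and $c_1=0$. There are at most $r$ normals and they are distinct, so by the Vandermonde determinant $c_1,\dots,c_r$ cannot all vanish. Moreover $c_j(\lambda\xi)=\lambda^{-j}c_j(\xi)$ for $|\lambda|=1$.

Therefore $(c_j(\xi)\xi^{\otimes j})_{j=2}^r$ is a nowhere vanishing section of $E^{\otimes2}\oplus\dots\oplus E^{\otimes r}$, and the top Chern class of this bundle is zero. That class equals $r!\,e^{r-1}$, where $e$ is the first Chern class of $E$. Since $H^*(\mathbb{CP}^N;\mathbb Z)=\mathbb Z[e]/(e^{N+1})$ (Milnor and Stasheff, 1974, §14), we obtain $r-1\ge N+1$. □

Now we describe the function. Let $n\ge13$ and $N=\lceil n/6\rceil-2$, so that $N\ge1$ and $6N+7\le n$. The variables are

$$x=(b,y,t,w,w')\in\mathbb R^{4N}\times\mathbb C^{N+1}\times\mathbb R\times\mathbb R^2\times\mathbb R^2.$$

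The function will not depend on the remaining coordinates, and we omit them.

By Whitney (1944), $\mathbb{CP}^N$ can be identified with a smooth submanifold $M\subset\mathbb R^{4N}$. Using a tubular neighbourhood and a cut-off, choose a $C^\infty$ matrix function $\Pi$ on $\mathbb R^{4N}$ with two properties: on an open set $O\supset M$ it is an orthogonal projector of $\mathbb C^{N+1}$ of rank one, and for $b\in M$ its range is $E_b$.

Fix $\kappa>0$ with $\kappa^2<1/(N+1)$. The trace of $\Pi$ on $O$ is one, so the open sets $\{b\in O:\Pi_{jj}(b)>\kappa^2\}$, $j=0,\dots,N$, cover $M$. Choose $C^\infty$ functions $\chi_j\ge0$ with compact supports in these sets and with $\sum_j\chi_j>0$ on $M$. Choose also $C^\infty$ functions $\gamma_j\ge0$ on $\mathbb R$ such that the sets $\{\gamma_j>0\}$ are pairwise disjoint and each of them accumulates at $0$. Necessarily $\gamma_j(0)=0$. Put

$$\rho_j=\chi_j(b)\gamma_j(t),\qquad \rho=\sum_j\rho_j,\qquad u_j=(\Pi(b)y)_j,\qquad \tau(u)=\max_{\omega^3=1}\operatorname{Re}(\omega u).$$

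Note that $|u|/2\le\tau(u)\le|u|$. Let $\Gamma$ and $\Gamma'$ be the convex hulls of $k$ and $l$ distinct unit vectors in the $w$-plane and the $w'$-plane, respectively. Define

$$f_0=\sum_{j=0}^N\min\{\rho_j,\tau(u_j)\},\qquad f=f_0+\sigma_\Gamma(w)-\sigma_{\Gamma'}(w'). \tag{8}$$

Since $\min\{\rho_j,\tau(u_j)\}=\tau(u_j)+\min\{0,\rho_j-\tau(u_j)\}$, the function $f$ has the form (2) with $C^\infty$ pieces on $\mathbb R^n$. Let $X$ be an open ball containing $M\times\{0\}$.

THEOREM 5.1. *Let $n\ge13$ and $k,l\ge1$, and let $f$ be given by (8).*

(a) *There are $\delta,c_0>0$ such that, on the $\delta$-ball about each point of $X$, the function $f$ has a continuous codifferential of type $(6k,7l)$ whose remainder is at most $c_0\|\Delta\|^2$ in absolute value for $\|\Delta\|\le\delta$.*

(b) *For every codifferential of $f$ which is continuous on $X$, the hypodifferential has at least $\lceil n/6\rceil k$ extreme points at some point, and the hyperdifferential has at least $\lceil n/6\rceil l$ extreme points at some point.*

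*Proof.* (a) The last two terms of $f$ have continuous codifferentials of types $(k,1)$ and $(1,l)$ with zero remainder. By compactness of $\overline X$, it is enough to construct near each point a continuous codifferential of $f_0$ of type $(6,7)$ with a uniform remainder $O(\|\Delta\|^2)$.

Near a point with $b\notin O$ we have $f_0=0$. About any other point take a small ball $U$ such that, on a neighbourhood of $\overline U$, the range of $\Pi(b)$ is spanned by a smooth unit vector $\xi(b)$. Put $\zeta=\langle y,\xi(b)\rangle$, so that $u_j=\xi_j\zeta$, and put $D=4/\kappa$.

For $x\in U$, let $j$ be the unique index with $\rho_j(x)>0$, or any index if $\rho(x)=0$. Then at $x$

$$f_0=\min\big\{\rho,\ \max\{\tau(u_j),\,2\tau(\zeta)-D\rho\}\big\}. \tag{9}$$

Indeed, if $\tau(u_j)\ge\rho$, both sides equal $\rho$. If $\tau(u_j)<\rho$, then $|\xi_j|>\kappa$ and $2\tau(\zeta)\le D\tau(u_j)<D\rho$, so both sides equal $\tau(u_j)$.

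Let $\hat\rho(\Delta)$ and $\hat\zeta(\Delta)$ be the first order Taylor polynomials of $\rho$ and $\zeta$ at $x$. Let $\tilde\zeta$ be the point nearest to $\zeta(x)$ in the disc of radius $2(D+1)\rho(x)$ about zero. Put

$$\hat u(\Delta)=\xi_j\hat\zeta(\Delta)+\tilde\zeta\,\xi_j'\Delta,\qquad G=\max\{\tau(\hat u),\,2\tau(\hat\zeta)-D\hat\rho\},$$

where $\xi_j$ and its derivative are evaluated at $x$. Our model for $f_0(x+\Delta)$ is

$$\min\{\hat\rho,G\}=G+\min\{0,\hat\rho-G\}. \tag{10}$$

It is a maximum of six affine functions of $\Delta$ plus a minimum of seven. By (9), its value at $\Delta=0$ is $f_0(x)$.

*Continuity.* Identify affine functions with points of $\mathbb R^{n+1}$. It suffices to show that the convex hull $S(x)$ of the six functions defining $G$ is continuous, since the other polytope in (10) is $\operatorname{co}(\{0\}\cup(\hat\rho-S(x)))$.

Where $\rho>0$, the index $j$ is locally constant and continuity is clear. Where $\rho=0$ we also have $\rho'=0$. Hence $\hat\rho$ and $\tilde\zeta$ vanish at such a point, and tend to zero as $x$ approaches it. The triangle with vertices $2\omega$, $\omega^3=1$, contains the unit disc. So, whatever $j$ is, each function $\operatorname{Re}(\omega\xi_j\hat\zeta)$ lies in the convex hull of the three functions $\operatorname{Re}(2\omega\hat\zeta)$. That hull is therefore both the value and the limit of $S$ at the point in question.

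*The remainder.* Let $x,x+\Delta\in U$. All estimates below are uniform on $U$.

Suppose first that $\rho$ vanishes somewhere on the segment $[x,x+\Delta]$. Then $\rho'$ vanishes there too, so $\rho(x+\Delta)$ and $\hat\rho(\Delta)$ are $O(\|\Delta\|^2)$. Since $0\le f_0\le\rho$ and $G\ge0$, both $f_0(x+\Delta)$ and (10) are $O(\|\Delta\|^2)$.

Otherwise $j$ is constant on the segment. Replacing $\rho,\zeta,u_j$ in (9) by their Taylor polynomials gives $f_0(x+\Delta)$ to within $O(\|\Delta\|^2)$. The Taylor polynomial of $u_j$ differs from $\hat u$ by $(\zeta-\tilde\zeta)\xi_j'\Delta$. Let $L$ bound $\|\zeta'\|+(D+1)\|\rho'\|$ on $U$. This difference is zero if $|\zeta|\le2(D+1)\rho$, and it is $O(\|\Delta\|^2)$ if $|\zeta|\le2L\|\Delta\|$. In the remaining case

$$2\tau(\hat\zeta)-(D+1)\hat\rho\ge|\zeta|-(D+1)\rho-L\|\Delta\|\ge0,$$

so both expressions equal $\hat\rho$. This proves (a).

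(b) Let $(P,Q)$ be a continuous codifferential on $X$ with top faces $A$ and $C$. For $b\in M$, write $A_b$ and $C_b$ for their values at $x_b=(b,0,0,0,0)$. At this point $\rho$ and $\rho'$ vanish, so $f_0'(x_b,\cdot)=0$. By (5),

$$A_b+\Gamma'=C_b+\Gamma. \tag{11}$$

Regard $E_b$ as a real plane in the $y$-space, and let $\operatorname{pr}_b$ be the orthogonal projection of $\mathbb R^n$ onto it. By (11),

$$T_b:=\operatorname{pr}_bA_b=\operatorname{pr}_bC_b.$$

The mapping $b\mapsto T_b$ is u.s.c. on $M$.

We first show that $T_b$ has interior points in $E_b$. Choose $j$ with $\chi_j(b)>0$, and let $x=(b,0,t,0,0)$ with $\gamma_j(t)>0$. For $g\in E_b$ we have $f'(x,g)=\tau(g_j)$. Hence (5) gives

$$\sigma_{A(x)}(g)+\sigma_{A(x)}(-g)\ge\tau(g_j)+\tau(-g_j)\ge|g_j|\ge\kappa\|g\|.$$

Let $t\to0$. By upper semicontinuity, $T_b$ has width at least $\kappa$ in every direction of $E_b$.

Suppose that every $P(x)$ has at most $K$ extreme points. By Theorem 3.1, the mapping $b\mapsto A_b$ has a budget $\beta\le K$. We claim that $\lfloor\beta/k\rfloor$ is a budget for $b\mapsto T_b$.

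Let $v$ be a vertex of $T_b$, exposed by $g\in E_b$. The faces $F_A$ and $F_C$ of $A_b$ and $C_b$ exposed by $g$ satisfy $F_A+\Gamma'=F_C+\Gamma$. The projection of $F_A$ to the $w$-plane therefore has $\Gamma$ as a Minkowski summand, and so has at least $k$ vertices. Thus at least $k$ vertices of $A_b$ project to $v$. In particular, $\beta(b)\ge k|\operatorname{ext}T_b|$.

Next let $b_i\to b$ and $T_{b_i}\to T'$. Pass to a subsequence on which $\beta(b_i)$ equals its upper limit and $A_{b_i}\to A'$. Then $T'=\operatorname{pr}_bA'$, so

$$|\operatorname{ext}A_b\setminus A'|\ge k\,|\operatorname{ext}T_b\setminus T'|.$$

Dividing (6) by $k$ and taking integer parts proves the claim.

By Theorem 3.1, the mapping $b\mapsto T_b$ has a $\lfloor K/k\rfloor$-lifting on $M$. Its image under $[a,v]\mapsto\operatorname{pr}_bv$ is a continuous family of polygons in $E_b$ which contain $T_b$ and have at most $\lfloor K/k\rfloor$ vertices. Proposition 5.1 gives $K\ge(N+2)k=\lceil n/6\rceil k$.

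The same argument with $Q$, $C_b$ and the $w'$-plane gives the bound for the hyperdifferential. □

For $K\ge7$, take $k=\lfloor K/6\rfloor\ge K/11$ and $l=1$. This yields the lower bound in (3).

REMARK 5.1. Part (a) shows that $f$ satisfies the local continuity and uniformity assumptions (6)–(7) of Demyanov et al. (2002). Part (b) applies to every continuous codifferential, whether or not it is obtained by calculus rules and whether or not its remainder is uniform.

## 6. The clustering function

For the Euclidean norm and typical data, global continuity does not require a size which grows with $m$.

PROPOSITION 6.1. *Let the norm in (1) be Euclidean. Let $X\subset\mathbb R^{dp}$ consist of the collections of pairwise distinct centres, none of which is a data point. For almost every $(a_1,\dots,a_m)$, the function (1) has a continuous codifferential of type $(1,p^{dp})$ on $X$.*

*Proof.* Call a data point *tied* at $x$ if it has more than one nearest centre. Fix $dp+1$ data indices and a pair of centres for each of them. The configurations of distinct centres and of these data points, each lying on the bisector of its pair, form a manifold of dimension

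$$dp+(dp+1)(d-1)=d(dp+1)-1.$$

Its projection to the space of these data points has measure zero. Hence, for almost all data, at most $dp$ points are tied at any $x\in X$.

Near $x$, the function $f$ is then the minimum of at most $p^{dp}$ smooth functions, one for each assignment which is optimal at $x$. So $-f$ is Clarke regular and of local type $(p^{dp},1)$. Apply Theorem 3.2(b) to $-f$ and interchange the two polytopes. □

## 7. Conclusions

We have determined the order of the price of global continuity for polyhedral codifferentials. Compatible local codifferentials can be replaced by a global one without new vertices, and the least number of vertices for given top faces is described by (6). For arbitrary local codifferentials the factor $n+1$ suffices, and a factor of order $n$ is necessary already in the class (2). Thus working with a family of local mappings can give a saving which no single continuous codifferential attains.

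Two points are not settled here. One is the best constant in (3). The other is whether a locally uniform remainder can always be retained in Theorem 3.2.
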